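# WELL-CONDITIONED CONVEX PROCESSES AND AN EFFECTIVE NULLSTELLENSATZ OVER CONES

Claude

*Autonomous unpublished manuscript*

Let $A$ be a form of degree $D$ in $m\ge2$ variables whose coefficients are operators between real Banach spaces $X$ and $Y$, and let $K\subset X$ be a closed convex cone. We prove that every $Y$-valued form of high degree equals $Ax$, for a form $x$ with coefficients in $K$, exactly when $A(\lambda)K$ equals $Y$ at each nonzero $\lambda\ge0$ and spans the complexification of $Y$ at each nonzero complex $\lambda$. Degree $O(D\kappa^2(m+\log\kappa))$ suffices, where $\kappa$ is the condition number of these two tests. For $\kappa\ge36$ this bound is optimal in all three parameters, up to an absolute factor. We deduce a Pólya-type theorem for parametric inequalities ordered by a generating cone, and a Wiener lemma for conic convolution systems with summable kernel.

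**1. Introduction.** Given a continuous linear map $G:X\to Y$ between real Banach spaces and a closed convex cone $K\subset X$, the system $Gx=b$, $x\in K$ is consistent for every $b$ exactly when the number

$$\rho(G)=\inf_{\nu\in Y^*,\ \|\nu\|=1}\ \ \sup_{x\in K\cap B_X}\langle\nu,Gx\rangle$$

is positive. Here $B_X$ is the closed unit ball. Building on Renegar (1995), Lewis (1999) proved a theorem on convex processes that identifies this number as a distance:

$$\rho(G)=\inf\{\|\tilde G-G\|:\ \tilde GK\ne Y\}.\tag{1.1}$$

Renegar's aim was a complexity theory in which such distances replace the size of the data, and which therefore makes sense in infinite dimensions. We pursue that aim for systems depending polynomially on parameters $\lambda=(\lambda_1,\dots,\lambda_m)$, where complexity is measured by the degree of a solution.

Let $A(\lambda)=\sum_{|\alpha|=D}A_\alpha\lambda^\alpha$ be a *form* (a homogeneous polynomial) with coefficients in $L(X,Y)$. Call $A$ *solvable in degree* $n\ge D$ if, for every form $b$ of degree $n$ with coefficients in $Y$, there is a form $x$ of degree $n-D$ such that

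$$A(\lambda)x(\lambda)=b(\lambda)\ \text{ identically, and every coefficient of }x\text{ lies in }K.\tag{1.2}$$

Evaluation gives two necessary conditions, where $Y_{\mathbf C}=Y+iY$:

$$A(\lambda)K=Y\quad\text{for all nonzero }\lambda\in\mathbf R^m_+,\tag{1.3}$$

$$\operatorname{span}_{\mathbf C}A(\lambda)K=Y_{\mathbf C}\quad\text{for all nonzero }\lambda\in\mathbf C^m.\tag{1.4}$$

When $Y=\mathbf R$ and $K=X$, sufficiency is Hilbert's Nullstellensatz, and Macaulay's degree $m(D-1)+1$ is enough (see Lazard 1983). The corresponding algebraic bounds for systems grow with $\dim Y$. Positivity of coefficients is the subject of the theorem of Pólya (1928), made effective by Powers and Reznick (2001) and, for matrices, by Scherer and Hol (2006). Those results concern strict inequalities, as does the existence theorem of Bliman (2004), so they need a cone with interior.

The closest work on equations with positive coefficients is by Einsiedler, Mouat and Tuncel (2003), who characterize the submodules of a free polynomial module of finite rank that contain a positive element. Their theorem concerns the orthant and gives no bound of the kind below, although it needs no surjectivity assumption. For $m=2$ and $D=1$, conditions (1.3) and (1.4) are analogous to the finite-dimensional controllability tests of Aubin, Frankowska and Olech (1986), whose robustness is studied by Lewis, Henrion and Seeger (2006).

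We show that (1.3) and (1.4) are sufficient for every closed convex cone and all Banach spaces, and that $A$ is then solvable in every degree

$$n\ \ge\ 2^{21}D\kappa^2(m+\log4\kappa).$$

Here $\kappa$ is the Weyl norm of $A$ divided by the smallest margin, on the unit sphere, in the two conditions. The margin in (1.3) is the distance (1.1). The bound involves no dimension of $X$ or $Y$ and no constant attached to $K$, which may have empty interior. In finite dimensions the bare equivalence can be assembled from the theorems of Hilbert and Pólya. Our contribution is the degree bound, its validity in Banach spaces, and its optimality, which we prove in §3 for $\kappa\ge36$ using polyhedral cones in Euclidean spaces.

Two applications follow. In §4 we consider parametric inequalities ordered by a generating cone. There the complex test is automatic, and Renegar's distance to inconsistency, together with the generating constant, bounds the degree of a rational solution. In §5 we characterize surjective convex processes with commuting symmetries, including conic convolution systems on $\mathbf Z^d$.

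Like Lewis, we start from the norm duality of Borwein (1983, 1986). We encode a dual vector as a polynomial and study it where a weighted norm is largest. The derivative estimates are in the spirit of Kellogg (1928), positivity enters as in Pringsheim's theorem on power series, and the Weyl norm plays the role it has in Shub and Smale (1993). Without a cone, and in Euclidean spaces, the argument parallels the finite quantum de Finetti theorem of Christandl, König, Mitchison and Renner (2007), where the ratio $Dm/n$ also appears. The cone is handled by a weight that favors points near the nonnegative orthant.

**2. Polynomial solutions.** From now on $X$ and $Y\ne\{0\}$ are real Banach spaces, $K\subset X$ is a closed convex cone, $m\ge2$ and $D\ge1$.

A *closed convex process* $\Phi:X\to Y$ is a set-valued map whose graph is a closed convex cone. We write $\|\Phi^{-1}\|=\inf\{r>0:B_Y\subset r\Phi(B_X)\}$. Norm duality and the open mapping theorem state that

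$$\|\Phi^{-1}\|^{-1}=\inf_{\|\nu\|=1}\ \sup_{y\in\Phi(B_X)}\langle\nu,y\rangle,\tag{2.1}$$

and that this quantity is positive exactly when $\Phi$ is surjective (Robinson 1976, Borwein 1983, 1986; see §2 of Lewis 1999).

Fix any complex norm on $Y_{\mathbf C}$ satisfying $\max\{\|y\|,\|y'\|\}\le\|y+iy'\|\le\|y\|+\|y'\|$. For Hilbert spaces we take the Hilbert norm. The restriction to $Y$ of a complex functional $\nu\in Y_{\mathbf C}^*$ has real and imaginary parts in $Y^*$, and

$$\|\nu\|\le\|\operatorname{Re}\nu\|+\|\operatorname{Im}\nu\|.\tag{2.2}$$

Elements of $Y^*$ are extended complex-linearly to $Y_{\mathbf C}$. For a continuous real-linear map $G:X\to Y_{\mathbf C}$, define

$$\rho_c(G)=\inf_{\nu\in Y_{\mathbf C}^*,\ \|\nu\|=1}\ \ \sup_{x\in K\cap B_X}|\langle\nu,Gx\rangle|.$$

LEMMA 2.3 (POINTWISE TESTS). *A map $G\in L(X,Y)$ satisfies $GK=Y$ if and only if $\rho(G)>0$. A continuous real-linear map $G:X\to Y_{\mathbf C}$ satisfies $\operatorname{span}_{\mathbf C}GK=Y_{\mathbf C}$ if and only if $\rho_c(G)>0$.*

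PROOF. The first claim is (2.1) for the restriction of $G$ to $K$. For the second, consider the process $(x_0,\dots,x_3)\mapsto\sum_j i^jGx_j$ with domain $K^4$, using the maximum norm. Its range is $\operatorname{span}_{\mathbf C}GK$. At the real functional $\operatorname{Re}\langle\nu,\cdot\rangle$, the supremum in (2.1) lies between $\sup_{x\in K\cap B_X}|\langle\nu,Gx\rangle|$ and four times that number. □

Let $S$ be the Euclidean unit sphere in $\mathbf C^m$, with uniform probability measure $\sigma$, and let $S_+=S\cap\mathbf R^m_+$. Write $\ell_t(\lambda)=t\cdot\lambda=\sum_jt_j\lambda_j$, with no conjugation. Denote multinomial coefficients by $\binom n\gamma$ and put $r_n=\binom{n+m-1}{n}$. Distinct monomials are orthogonal in $L_2(\sigma)$, and

$$r_n\int|z^\gamma|^2\,d\sigma(z)=\binom n\gamma^{-1}\qquad(|\gamma|=n).\tag{2.4}$$

The *Weyl norm* of a form $b$ of degree $n$, with scalar or vector coefficients, is

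$$\|b\|=\Big(r_n\int\|b(z)\|^2d\sigma(z)\Big)^{1/2}.$$

It is equivalent to the largest norm of a coefficient, and in Hilbert space its square is $\sum_\gamma\|b_\gamma\|^2/\binom n\gamma$. By (2.4) we have $\|\ell_t^n\|=1$ for $t\in S$, and $b(t)=r_n\int(t\cdot\bar z)^nb(z)\,d\sigma(z)$. The Cauchy–Schwarz inequality therefore gives

$$\|b(t)\|\le\|b\|,\qquad\|b(t)-b(u)\|^2\le\big(2-2\operatorname{Re}(t\cdot\bar u)^n\big)\|b\|^2\qquad(t,u\in S).\tag{2.5}$$

For the operator form $A$ we set $\|A\|=\sup_{x\in B_X}\|A(\cdot)x\|$. Its *margins* are

$$\delta_+=\min_{\lambda\in S_+}\rho(A(\lambda)),\qquad\delta_c=\min_{\lambda\in S}\rho_c(A(\lambda)),$$

where the minima exist by continuity. Its *condition numbers* are

$$\kappa=\|A\|/\min\{\delta_+,\delta_c\},\qquad\kappa_c=\|A\|/\delta_c,$$

read as $+\infty$ when the denominator vanishes. By (2.5), $1\le\kappa_c\le\kappa$.

Now fix $n\ge D$. A continuous linear functional on $Y$-valued forms of degree $n$ is a family $\nu=(\nu_\gamma)_{|\gamma|=n}$ in $Y^*$, acting by $\langle\nu,b\rangle=\sum_\gamma\langle\nu_\gamma,b_\gamma\rangle$. Its *residuals* are

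$$e_\beta=\sup_{x\in K\cap B_X}\sum_\alpha\langle\nu_{\alpha+\beta},A_\alpha x\rangle\quad(|\beta|=n-D),\qquad E=\Big(\sum_\beta\binom{n-D}\beta e_\beta^2\Big)^{1/2}.\tag{2.6}$$

We must bound $\nu$ in terms of $E$. Let $\Lambda$ be the complex-linear map from scalar forms of degree $n$ to $Y_{\mathbf C}^*$ with $\Lambda(\lambda^\gamma)=\nu_\gamma$. For $t\in\mathbf C^m$ and $x\in X$, define $H(t)=\Lambda(\ell_t^n)$ and

$$g_x(t)=\sum_\alpha\langle\Lambda(\ell_t^{n-D}\lambda^\alpha),A_\alpha x\rangle=\sum_\beta\binom{n-D}\beta t^\beta\sum_\alpha\langle\nu_{\alpha+\beta},A_\alpha x\rangle.$$

The residuals bound the coefficients of $g_x$ from one side only. The next lemma turns this into a comparison of complex points with nonnegative ones.

LEMMA 2.7 (DOMINATION). *If $x\in K\cap B_X$, $t\in S$ and $u=(|t_1|,\dots,|t_m|)$, then $|g_x(t)|+g_x(u)\le2E$.*

PROOF. Let $P(t)=\sum_\beta\binom{n-D}\beta e_\beta t^\beta$. Both $P$ and $P-g_x$ have nonnegative coefficients, so

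$$|g_x(t)|\le|P(t)|+|(P-g_x)(t)|\le2P(u)-g_x(u).$$

Since $\sum_\beta\binom{n-D}\beta u^{2\beta}=1$, the Cauchy–Schwarz inequality gives $P(u)\le E$. □

Given $L\ge0$, define a weight on $S$ and a tolerance by

$$w(t)=\max\Big\{e^{-L},\ \max_{s\in S_+}|s\cdot t|^n\Big\},\qquad\eta=120\sqrt{D(m+L)/n}.$$

The weight is continuous, is at most $1$, equals $1$ on $S_+$, and is unchanged when $t$ is multiplied by a unimodular scalar. Put $F=\max_{t\in S}w(t)\|H(t)\|$.

LEMMA 2.8 (APPROXIMATE EVALUATION). *If $\|A\|=1$ and $\eta\le1$, then all $t\in S$ and $x\in B_X$ satisfy*

$$|g_x(t)-\langle H(t),A(\bar t)x\rangle|\le\eta F/w(t).$$

PROOF. Put $M=F/w(t)$, and let $V=\{v:\bar t\cdot v=0\}$ be the orthogonal complement of $t$. Define a linear functional $\varphi$ on $V$ as follows. If $w(t)=e^{-L}$, let $\varphi=0$. Otherwise choose $s\in S_+$ with $|s\cdot t|^n=w(t)$ and let $\varphi(v)=(s\cdot v)/(s\cdot t)$, so that $\|\varphi\|^2=|s\cdot t|^{-2}-1$. Since $n\ge2L$, in both cases

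$$\|\varphi\|^2\le e^{2L/n}-1\le4L/n.$$

By homogeneity, every $t'\in\mathbf C^m$ and $s'\in S_+$ satisfy $\|H(t')\|\le Fe^L|t'|^n$ and $|s'\cdot t'|^n\|H(t')\|\le F|t'|^{2n}$. Using the first bound when $w(t)=e^{-L}$ and the second otherwise, we obtain

$$\|H(t+v)\|\le M(1+|v|^2)^n(1-|\varphi(v)|)^{-n}\qquad(v\in V,\ |\varphi(v)|<1).$$

Expand $H(t+\zeta v)=\sum_k\binom nk\zeta^kR_k(v)$, where $R_k(v)=\Lambda(\ell_t^{n-k}\ell_v^k)$. For $1\le k\le D$ and nonzero $v\in V$, put

$$\theta=\max\{\sqrt{k/n}\,|v|,\ 2|\varphi(v)|\}.$$

On the circle $|\zeta|=k/(n\theta)$ we have $|\zeta v|^2\le k/n$ and $|\varphi(\zeta v)|\le k/(2n)\le1/2$, so $\|H(t+\zeta v)\|\le Me^{2k}$. Cauchy's estimate and the bound $\binom nk\ge(n/k)^k$ yield

$$\|R_k(v)\|\le Me^{2k}\theta^k\le Me^{2k}\big((k/n)^{k/2}|v|^k+2^k|\varphi(v)|^k\big).\tag{2.9}$$

Write $z\in\mathbf C^m$ as $ct+v$, with $c=\bar t\cdot z$ and $v\in V$. Consider the form of degree $D$

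$$\Delta(z)=\Lambda(\ell_t^{n-D}\ell_z^D)-(\bar t\cdot z)^DH(t)=\sum_{k=1}^D\binom Dkc^{D-k}R_k(v).$$

Choose unitary coordinates on $V$ in which $\varphi$ is a multiple of one coordinate. Expanding $|v|^{2k}$ by the multinomial theorem and applying (2.4) gives

$$r_D\int|c|^{2(D-k)}|v|^{2k}d\sigma=\binom{k+m-2}k\binom Dk^{-1}\le m^k\binom Dk^{-1},$$

$$r_D\int|c|^{2(D-k)}|\varphi(v)|^{2k}d\sigma=\|\varphi\|^{2k}\binom Dk^{-1}.$$

We combine these with (2.9), the triangle inequality in $L_2(\sigma)$, and the bound $\binom Dk\le\min\{(eD/k)^k,D^k\}$:

$$\begin{aligned}\|\Delta\|&\le M\sum_{k=1}^De^{2k}\binom Dk^{1/2}\Big((km/n)^{k/2}+(2\|\varphi\|)^k\Big)\\&\le M\sum_{k\ge1}\Big((e^5Dm/n)^{k/2}+(16e^4DL/n)^{k/2}\Big)\ \le\ 2M\sum_{k\ge1}(\eta/4)^k\ \le\ \eta M.\end{aligned}$$

Finally, (2.4) shows that

$$g_x(t)-\langle H(t),A(\bar t)x\rangle=r_D\int\langle\Delta(\bar z),A(z)x\rangle\,d\sigma(z),$$

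and the right-hand side has modulus at most $\|\Delta\|\,\|A\|$. □

We now examine a point where $F$ is attained. Far from the orthant we use the complex margin, and near it the real one.

LEMMA 2.10 (DUAL ESTIMATE). *Suppose $\|A\|=1$, $\kappa<\infty$ and*

$$n\ge2^{21}D\kappa^2(m+\log4\kappa_c).\tag{2.11}$$

*Then $\max_S\|H\|\le32\kappa\kappa_cE$.*

PROOF. Take $L=\log4\kappa_c$, so that $\eta\le1/(12\kappa)$. Choose $t\in S$ attaining $F$, and put $M=\|H(t)\|$ and $u=(|t_1|,\dots,|t_m|)$. After multiplying $t$ by a unimodular scalar we may assume $u\cdot t\ge0$. Since $w(u)=1$,

$$\|H(u)\|\le F=w(t)M\le M.$$

The functional $H(u)$ is real. Lemma 2.7 (domination), together with Lemma 2.8 (approximate evaluation) at $t$ and at $u$, gives

$$|\langle H(t),A(\bar t)x\rangle|+\langle H(u),A(u)x\rangle\le2E+2\eta M\qquad(x\in K\cap B_X).\tag{2.12}$$

Suppose first that $w(t)=e^{-L}$. Then the second term in (2.12) is at least $-M/(4\kappa_c)$. The supremum of the first term over $x$ is at least $M/\kappa_c$. Hence

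$$M/\kappa_c\le2E+M/(6\kappa)+M/(4\kappa_c),$$

which implies $M\le8\kappa E$.

Suppose instead that $w(t)>e^{-L}$. Then some $s\in S_+$ satisfies $|s\cdot t|\ge1-L/n$, so $|\omega t-s|^2\le2L/n$ for some unimodular $\omega$. Since $s\ge0$, we have $|u-s|\le|\omega t-s|$. Thus $|\omega t-u|^2\le8L/n$, and so $u\cdot t\ge1-4L/n$. By (2.5),

$$\|A(\bar t)x-A(u)x\|^2\le2-2(1-4L/n)^D\le8DL/n\le\eta^2\qquad(x\in B_X).$$

By (2.2), one of the real and imaginary parts of $H(t)$, say $\mu$, has norm at least $M/2$. Inequality (2.12) now shows, for both signs, that

$$\langle H(u)\pm\mu,A(u)x\rangle\le2E+3\eta M\qquad(x\in K\cap B_X).$$

One of the functionals $H(u)\pm\mu$ has norm at least $M/2$ in $Y^*$, and $\rho(A(u))\ge1/\kappa$. Therefore $M/(2\kappa)\le2E+M/(4\kappa)$, and again $M\le8\kappa E$.

In both cases $\max_S\|H\|\le e^LF\le4\kappa_cM\le32\kappa\kappa_cE$. □

Norm duality converts this estimate into the main theorem.

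THEOREM 2.13 (NULLSTELLENSATZ OVER A CONE). *For any real Banach spaces $X$ and $Y\ne\{0\}$, closed convex cone $K\subset X$, and form $A$ of degree $D\ge1$ in $m\ge2$ variables with coefficients in $L(X,Y)$, the following are equivalent:*

(i) *$A$ is solvable in some degree;*

(ii) *conditions (1.3) and (1.4) hold;*

(iii) *$\kappa<\infty$.*

*In that case $A$ is solvable in every degree $n\ge2^{21}D\kappa^2(m+\log4\kappa_c)$, and in these degrees the solution of (1.2) can be chosen with*

$$\Big(\sum_\beta\|x_\beta\|^2\Big/\binom{n-D}\beta\Big)^{1/2}\le33\,\kappa\kappa_c\sqrt{r_n}\ \frac{\|b\|}{\|A\|}.\tag{2.14}$$

PROOF. If (i) holds, solve (1.2) with $b(\lambda)=\lambda_j^ny$ for $y\in Y$, and evaluate at any point with $\lambda_j\ne0$. This gives (ii). Lemma 2.3 (pointwise tests) shows that (ii) and (iii) are equivalent.

Assume (iii) and (2.11), and scale so that $\|A\|=1$. Norm the $X$-valued forms of degree $n-D$ by the left-hand side of (2.14). Define a closed convex process by $\Psi(x)=\{Ax\}$ if all coefficients of $x$ lie in $K$, and $\Psi(x)=\emptyset$ otherwise. The supremum of a functional $\nu$ over the image of the unit ball is exactly the number $E$ in (2.6). On the other hand, (2.4) and Lemma 2.10 (dual estimate) give

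$$\langle\nu,b\rangle=r_n\int\langle H(\bar z),b(z)\rangle\,d\sigma(z)\le32\kappa\kappa_c\sqrt{r_n}\,E\,\|b\|.$$

Hence $\|\Psi^{-1}\|\le32\kappa\kappa_c\sqrt{r_n}$ by (2.1), which proves (i) and (2.14). □

NOTES. (1) If $K$ is a subspace, degree $2^{21}D\kappa^2m$ suffices. Indeed, the residuals then bound the coefficients of $g_x$ from both sides, so $|g_x|\le E$ on $S$ for $x\in K\cap B_X$. Lemma 2.8 with $L=0$ gives $F/\kappa_c\le E+\eta F$, and the proof concludes as before.

(2) The margin $\delta_+$ is exactly the distance from $A$ to the forms violating (1.3). It is a lower bound by (1.1) and (2.5). Conversely, a perturbation $G$ of $A(u)$, for $u\in S_+$, is realized by the form $\ell_u^DG$, which has norm $\|G\|$. The margin $\delta_c$ is a lower bound on the distance to the forms violating (1.4), but we do not claim equality.

**3. Optimality of the degree.** Solvability in degree $n$ implies solvability in degree $n+1$, since any form of degree $n+1$ can be written $\sum_j\lambda_jb_j$ with each $b_j$ of degree $n$. It is therefore enough to construct well-conditioned forms that fail in one large degree.

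Fix $n\ge D$ and a nonzero finite measure $\mu$ on $S$ that is invariant under conjugation. Let $Y$ be the space of real scalar forms of degree $n$ in $z=(z_1,\dots,z_m)$, with the norm $\|\cdot\|_\mu$ of $L_2(\mu)$, modulo forms of norm zero. The Hilbert norm on $Y_{\mathbf C}$ is again $\|\cdot\|_\mu$. Let $X$ be the Euclidean space of $Y$-valued forms of degree $D$ in $\lambda$, with the Weyl norm, and define $A(\lambda)x=x(\lambda)$. Then $\|A\|=1$.

For a scalar form $f(z)$ of degree $n-D$, let $Jf$ be the form in $\lambda$ with coefficients $\binom D\alpha z^\alpha f$. Since $\sum_\alpha\binom D\alpha|z^\alpha|^2=1$ on $S$, we have $\|Jf\|=\|f\|_\mu$. Let $C$ consist either of all real forms of degree $n-D$, or of those with nonnegative coefficients. Let $K\subset X$ be the polar of $JC$. This cone is polyhedral, and

$$\sup_{x\in K\cap B_X}\langle\xi,x\rangle=\operatorname{dist}(\xi,JC)\qquad(\xi\in X).\tag{3.1}$$

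We extend inner products bilinearly to the complexifications. For $\lambda\in S$ and a unit vector $\nu\in Y_{\mathbf C}$, the coefficients $\binom D\alpha\lambda^\alpha\nu$ define a unit vector $\xi\in X_{\mathbf C}$ satisfying

$$\langle\nu,A(\lambda)x\rangle=\langle\xi,x\rangle\qquad(x\in X).\tag{3.2}$$

LEMMA 3.3 (EVALUATION SYSTEMS). *This form $A$ is not solvable in degree $n$. Suppose $\lambda\in S$ and $\varepsilon>0$ satisfy*

$$\|\ell_\lambda^Df\|_\mu^2\le(1-\varepsilon^2)\|f\|_\mu^2$$

*for all complex forms $f$ of degree $n-D$. Then $\rho_c(A(\lambda))\ge\varepsilon/\sqrt2$, and $\rho(A(\lambda))\ge\varepsilon$ if $\lambda$ is real.*

PROOF. For the nonzero functional given by $\nu_\gamma=z^\gamma$, we have $\sum_\alpha\langle\nu_{\alpha+\beta},A_\alpha x\rangle=\langle Jz^\beta,x\rangle\le0$ for all $x\in K$. This functional is thus nonpositive on every $b$ for which (1.2) has a solution, which proves the first claim.

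The vector $\xi$ in (3.2) satisfies

$$|\langle\xi,Jf\rangle|=|\langle\nu,\ell_\lambda^Df\rangle|\le\sqrt{1-\varepsilon^2}\,\|Jf\|.$$

Its distance from the complex range of $J$ is therefore at least $\varepsilon$. So its real or imaginary part has distance at least $\varepsilon/\sqrt2$ from $JC$. If $\lambda$ and $\nu$ are real then $\xi$ is real. Both bounds now follow from (3.1). □

THEOREM 3.4 (OPTIMALITY). *For all $m\ge2$, $D\ge1$ and real $k\ge36$, there are finite-dimensional Euclidean spaces, a polyhedral cone, and a form of degree $D$ in $m$ variables with $\kappa\le k$ that is not solvable in any degree*

$$n\le2^{-9}Dk^2(m+\log4k).$$

*If the cone is required to be a subspace, the same holds with the bound $Dk^2m/8$.*

PROOF. We give two examples.

For the first, take $\mu=\sigma$ and let $C$ contain all real forms, so $K$ is a subspace. By (2.4), multiplication by $z_1$ multiplies the squared $L_2(\sigma)$-norm of a form of degree less than $n$ by at most $n/(n+m-1)$. By unitary invariance the same is true of multiplication by $\ell_\lambda$, for each $\lambda\in S$. Hence

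$$\|\ell_\lambda^Df\|_\mu^2\le\big(1+D(m-1)/n\big)^{-1}\|f\|_\mu^2.$$

Choose $n=D(m-1)\lfloor k^2/2-1\rfloor\ge Dk^2m/8$. Then Lemma 3.3 (evaluation systems) applies with $\varepsilon^2=2/k^2$, so $\kappa\le k$.

For the second, let $C$ contain the forms with nonnegative coefficients, and put

$$n=\lfloor Dk^2(\log k)/128\rfloor\ge2^{-8}Dk^2\log4k,\qquad s=4/(k\sqrt D)\le1/4.$$

Let $\sigma'$ be the uniform probability measure on $S\cap(\mathbf C^2\times\{0\})$. On this sphere use the unitary coordinates $z_\pm=(z_1\pm iz_2)/\sqrt2$. The quantity $a=|z_+|^2-|z_-|^2$ is uniformly distributed on $[-1,1]$ and changes sign under conjugation. Let $\mu$ be the restriction of $\sigma'$ to $\{|a|\ge s\}$.

For real $\lambda\in S$ and $z$ in the support of $\mu$,

$$|\lambda\cdot z|^2\le\tfrac12(|z_+|+|z_-|)^2=\tfrac12\big(1+\sqrt{1-a^2}\big)\le1-s^2/4.$$

Since $(1-s^2/4)^D\le(1+4/k^2)^{-1}\le1-k^{-2}$, Lemma 3.3 gives $\delta_+\ge1/k$.

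To bound $\delta_c$, we first show that every form $f$ of degree $n-D$ satisfies

$$\|f\|_{\sigma'}^2\le2k\|f\|_\mu^2.\tag{3.5}$$

The monomials $z_+^iz_-^j$ are orthogonal for both measures, so it suffices to compare integrals of $h(a)=(1+a)^i(1-a)^j$, where $i+j=n-D$. For $|a|<s$ we have

$$h(a+2s)h(a-2s)\ge(1-8s^2)^nh(a)^2\ge e^{-16ns^2}h(a)^2\ge k^{-2}h(a)^2.$$

Thus $h(a)\le\frac k2\big(h(a+2s)+h(a-2s)\big)$. Integrating over $|a|<s$ proves (3.5).

Now take $\xi$ as in (3.2), and let $\tau=\sup_{x\in K\cap B_X}|\langle\xi,x\rangle|$. The real or imaginary part of $\xi$, say $\xi'$, has norm at least $1/\sqrt2$. By (3.1) there are $f,g\in C$ with $\|\xi'-Jf\|\le\tau$ and $\|\xi'+Jg\|\le\tau$. In particular $\|f+g\|_\mu\le2\tau$. The monomials in $z$ are orthogonal for $\sigma'$, and $f$ and $g$ have nonnegative coefficients, so

$$\|f\|_\mu\le\|f\|_{\sigma'}\le\|f+g\|_{\sigma'}\le2\tau\sqrt{2k}.$$

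Hence $1/\sqrt2\le\tau+2\tau\sqrt{2k}$, which gives $\tau\ge1/(6\sqrt k)\ge1/k$. Thus $\delta_c\ge1/k$ and $\kappa\le k$.

The larger of the two values of $n$ is at least $2^{-9}Dk^2(m+\log4k)$. □

The logarithm in Theorem 2.13 is thus necessary for general cones, while for subspaces the exact order is $D\kappa^2m$.

**4. Parametric conic linear systems.** Let closed convex cones $K_X\subset X$ and $K_Y\subset Y$ order the two spaces. Let $A$ and $b$ be forms of degree $D$, not both zero, with coefficients in $L(X,Y)$ and $Y$ respectively. Consider the family of systems

$$A(\lambda)x\le b(\lambda),\qquad x\ge0,\tag{4.1}$$

indexed by $\lambda\in S_+$, or equivalently by the unit simplex. Norm the data by $\|(A,b)\|=\max\{\|A\|,\|b\|\}$. The *distance to inconsistency* $d(A,b)$ is the distance to the set of data for which (4.1) is inconsistent at some $\lambda\in S_+$.

We assume that $K_Y$ is *generating with constant* $\chi\ge1$: each $y\in Y$ is a difference of two elements of $K_Y$ of norm at most $\chi\|y\|$. Such a constant exists whenever $K_Y-K_Y=Y$. We can take $\chi=1$ for the positive cone of a Banach lattice and for a self-dual cone in Hilbert space.

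LEMMA 4.2 (UNIFORM REGULARITY). *If $u\in S_+$ and $\|y\|<d(A,b)$, then $y\in A(u)x-tb(u)+K_Y$ for some $x\in K_X$ and $t\ge0$ with $\|x\|+t\le1$.*

PROOF. Multiplication by $\ell_u^D$ turns a perturbation of $(A(u),b(u))$ into a perturbation of $(A,b)$ of the same norm. So the single system at $u$ has distance to inconsistency at least $d(A,b)$. By Theorem 3.4 of Lewis (1999), that distance is the infimum of the norms of the vectors $y$ with no such representation. □

THEOREM 4.3 (RATIONAL SOLUTIONS). *Suppose $K_Y$ is generating with constant $\chi$ and $d(A,b)>0$. Put*

$$k=\max\{\chi,\ \|(A,b)\|/d(A,b)\}.$$

*For every $n\ge2^{32}Dk^2(m+\log\chi)$ there are forms $x$ and $q$ of degree $n-D$ such that $q$ has strictly positive real coefficients, $x$ has coefficients in $K_X$, and $qb-Ax$ has coefficients in $K_Y$. In particular, $x(\lambda)/q(\lambda)$ solves (4.1) for every $\lambda\in S_+$.*

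PROOF. Scale so that $\|(A,b)\|=1$. Let $W$ be the space of $Y$-valued forms of degree $D$, and let $K_W$ be the cone of those with coefficients in $K_Y$. Give $X\times\mathbf R\times W$ the norm $\max\{\|x\|+|t|,\|h\|/2\}$ and the cone $K_X\times\mathbf R_+\times K_W$. Define

$$\tilde A(\lambda)(x,t,h)=A(\lambda)x-tb(\lambda)+h(\lambda).$$

Then $\|\tilde A\|\le3$. We estimate the two margins of $\tilde A$.

Let $u\in S_+$ and $\|y\|<1/k$. Lemma 4.2 (uniform regularity) gives $y=A(u)x-tb(u)+y'$ with $y'\in K_Y$, and necessarily $\|y'\|\le2$. Taking $h=\ell_u^Dy'$ shows that $\delta_+\ge1/k$.

Let $z\in S$, and let $\nu\in Y_{\mathbf C}^*$ have norm $1$. By (2.2) and the generating property,

$$\sup_{y\in K_Y\cap B_Y}|\langle\nu,y\rangle|\ge1/(4\chi).$$

Write $\ell_{\bar z}^D=\sum_{j=0}^3i^jf_j$, where each $f_j$ has nonnegative coefficients and Weyl norm at most $1$. Some $j$ satisfies $|f_j(z)|\ge1/4$. Taking $x=0$, $t=0$ and $h=2f_jy$ shows that $\delta_c\ge1/(8\chi)$.

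Hence $\tilde A$ has $\kappa\le24k$ and $\kappa_c\le24\chi$, and $n$ satisfies (2.11). Apply Theorem 2.13 (Nullstellensatz over a cone) with right-hand side $q_0b$, where $q_0=(\lambda_1+\dots+\lambda_m)^{n-D}$. We obtain an identity $Ax-tb+h=q_0b$, in which the forms $x$, $t$ and $h$ have coefficients in $K_X$, $\mathbf R_+$ and $K_Y$ respectively. Put $q=q_0+t$. □

For fixed $n$, the conditions on $x$ and $q$ form one conic linear system in their coefficients. Any solution certifies that the whole family (4.1) is consistent. When $\chi=1$, a certificate of degree $O(Dmk^2)$ exists, whatever the dimensions and whether or not the cones have interior.

**5. Processes with commuting symmetries.** Operators can be substituted for the variables in a polynomial identity. This gives a test for the surjectivity of a single process.

THEOREM 5.1 (LOCAL-GLOBAL PRINCIPLE). *Let $\Phi:X\to Y$ be a closed convex process, and let $T_1,\dots,T_d\in L(Y,Y)$ be commuting operators that map $\Phi(X)$ into itself. Then $\Phi$ is surjective if and only if*

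$$\Phi(X)+\sum_i(T_i-\lambda_i)Y=Y\quad\text{for all }\lambda\in\mathbf R^d_+,$$

$$\operatorname{span}_{\mathbf C}\Phi(X)+\sum_i(T_i-\lambda_i)Y_{\mathbf C}=Y_{\mathbf C}\quad\text{for all }\lambda\in\mathbf C^d.$$

PROOF. Necessity is clear. For sufficiency, take the cone $\operatorname{Gr}(\Phi)\times Y^d$ and the form

$$A(\lambda_0,\dots,\lambda_d)(x,y,v_1,\dots,v_d)=\lambda_0y+\sum_i(\lambda_0T_i-\lambda_i)v_i.$$

Conditions (1.3) and (1.4) hold by assumption when $\lambda_0\ne0$, and trivially when $\lambda_0=0$. Given $b\in Y$, Theorem 2.13 provides an identity

$$\lambda_0^nb=\lambda_0y(\lambda)+\sum_i(\lambda_0T_i-\lambda_i)v_i(\lambda),$$

where the coefficients $y_\beta$ lie in $\Phi(X)$. Apply the linear map that sends each term $\lambda^\gamma c$ to $T_1^{\gamma_1}\cdots T_d^{\gamma_d}c$. The last sum vanishes by commutativity. This leaves $b=\sum_\beta T_1^{\beta_1}\cdots T_d^{\beta_d}y_\beta$, which lies in the convex cone $\Phi(X)$. □

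NOTE. Two special cases are classical. For $\Phi=0$, the theorem says that the joint surjectivity spectrum is nonempty (Słodkowski and Żelazko 1974). If $\Phi(X)\ne Y$ has interior, the first condition must fail, and separation gives Krein's common eigenfunctional (Krein and Rutman 1948).

We apply the principle to the translation-invariant system

$$\sum_{j\in\mathbf Z^d}A_jx_{k-j}=b_k,\qquad x_k\in K\qquad(k\in\mathbf Z^d),\tag{5.2}$$

where $A_j\in L(X,Y)$. Write $\hat A(\omega)=\sum_jA_j\omega^j$ for $\omega$ in the torus $\mathbf T^d$, and let $\mathbf 1=(1,\dots,1)$. The next result is a conic counterpart of Wiener's lemma and of its operator version by Bochner and Phillips (1942).

THEOREM 5.3 (WIENER LEMMA OVER A CONE). *Suppose $\sum_j\|A_j\|<\infty$ and $1\le p\le\infty$. System (5.2) has a solution in $\ell_p(\mathbf Z^d,X)$ for every $b\in\ell_p(\mathbf Z^d,Y)$ if and only if*

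$$\hat A(\mathbf 1)K=Y\qquad\text{and}\qquad\operatorname{span}_{\mathbf C}\hat A(\omega)K=Y_{\mathbf C}\ \text{ for all }\omega\in\mathbf T^d.\tag{5.4}$$

PROOF. Let $G$ be the convolution operator in (5.2), considered on the cone of $K$-valued sequences.

Assume (5.4), and first let $p=1$. We check the conditions of Theorem 5.1 (local-global principle) for the shifts $T_i$ along the coordinate vectors $\mathbf e_i$. If some $|\lambda_i|\ne1$ then $T_i-\lambda_i$ is invertible, so only points of $\mathbf T^d$ matter.

Suppose the complex condition fails at $\omega\in\mathbf T^d$. Apply Lemma 2.3 (pointwise tests) to the map $(x,v)\mapsto Gx+\sum_i(T_i-\omega_i)v_i$, and test on sequences supported at one site. For each $\varepsilon>0$ we obtain functionals $\nu_k\in Y_{\mathbf C}^*$, with $\sup_k\|\nu_k\|=1$, such that

$$\Big|\sum_j\langle\nu_{k+j},A_jx\rangle\Big|\le\varepsilon,\qquad|\langle\nu_{k+\mathbf e_i}-\omega_i\nu_k,y\rangle|\le\varepsilon$$

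for all $k$, $i$, $x\in K\cap B_X$ and $y\in B_Y$. It follows that

$$|\langle\nu_k,\hat A(\omega)x\rangle|\le\varepsilon+\sum_j\|A_j\|\min\{2,\varepsilon\|j\|_1\}.$$

Letting $\varepsilon\to0$ gives $\rho_c(\hat A(\omega))=0$, contrary to (5.4). The real condition at $\mathbf 1$ follows in the same way, using real functionals and one-sided bounds on $K\cap B_X$. This proves sufficiency for $p=1$.

For general $p$, apply that case with $X$ and $Y$ replaced by $\ell_\infty(B_Y,X)$ and $\ell_\infty(B_Y,Y)$, the cone and the operators acting coordinatewise. Condition (5.4) persists, because (2.1) and the proof of Lemma 2.3 supply uniformly bounded solutions. Take the right-hand side equal to the family $(y)_{y\in B_Y}$ at the origin and zero elsewhere.

We obtain a summable sequence $(c_k)$ with the following property. For each $y\in Y$, the original system with right-hand side $y$ at the origin and zero elsewhere has a solution satisfying $\|x_k(y)\|\le c_k\|y\|$. For $b\in\ell_p(\mathbf Z^d,Y)$, the absolutely convergent sums $x_k=\sum_lx_{k-l}(b_l)$ then solve (5.2), and they form an $\ell_p$ sequence by Young's inequality.

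Conversely, fix $\omega\in\mathbf T^d$ and a unit functional $\nu\in Y_{\mathbf C}^*$. Put $\varepsilon=\sup_{x\in K\cap B_X}|\langle\nu,\hat A(\omega)x\rangle|$. For a cube $Q\subset\mathbf Z^d$, the functional $b\mapsto\sum_{k\in Q}\omega^k\langle\nu,b_k\rangle$ has norm $|Q|^{1-1/p}$ on $\ell_p(\mathbf Z^d,Y_{\mathbf C})$. If $x$ is $K$-valued and $\|x\|_p\le1$, Hölder's inequality bounds the modulus of this functional at $Gx$ by

$$\varepsilon|Q|^{1-1/p}+\sum_j\|A_j\|\,|Q\mathbin\triangle(Q-j)|^{1-1/p}.$$

For $p>1$, letting $Q$ grow gives $\rho_c(G)\le\rho_c(\hat A(\omega))$. For $p=1$, the same inequality follows by summing over all of $\mathbf Z^d$, with no boundary term. Real functionals give $\rho(G)\le\rho(\hat A(\mathbf 1))$ in the same way. By Lemma 2.3, solvability for every $b$ implies (5.4). □

Solvability of (5.2) for every right-hand side therefore does not depend on $p$. The cone itself matters only at frequency zero, and at every other frequency only its span does.
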